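\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{corollary}{\textbf{Corollary}}
\newtheorem{condition}{\textbf{Condition}}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Design and Limits of Linear Hierarchical Gradient Coding with Sum-Only Edge Nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In hierarchical gradient coding, a master recovers a full gradient through $n$ edge nodes with $m$ workers each, despite $s_e$ straggling edge nodes and $s_w\ge1$ straggling workers per edge node. Tang, Li, Chen and Chen showed that each sub-dataset must be computed $(s_e+1)(s_w+1)$ times, and met this bound by having every edge node decode. We show that decoding at the edge can be removed, and determine what this costs. Our edge nodes only add the messages that reach them, and the master is told who contributed. We consider linear codes over the reals, and our lower bounds assume that $m$ is sufficiently large. At the minimum computational load, the optimal message length is $1+\log_2(s_w+1)$ gradient vectors. This value is exact when $s_w+1$ is a power of two and correct to within $1/4$ otherwise. Codes that do not split the gradient need $s_w+1$ vectors. If messages are limited to one vector, the optimal redundancy is $(s_w+1)(s_e+\log_2\eta+\theta)$ with $0.66\le\theta\le4$, where $\eta=\min\{s_e,s_w\}+1$ and $n\ge s_e+2+\log_2\eta$. The lower bounds hold for every data placement and block length.
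\end{abstract}

\section{Introduction}\label{sec:intro}
\IEEEPARstart{D}{istributed} learning at the network edge places a layer of edge nodes between the workers and the master. This layer reduces the traffic at the master, but it adds a second kind of straggler, since a slow edge node withholds the results of all its workers.

Gradient coding \cite{tandon} protects the full gradient against stragglers through redundant computation. Tang, Li, Chen and Chen \cite{tang} developed it for a system with $n$ edge nodes. They proved that tolerating $s_e$ edge stragglers and $s_w$ worker stragglers per edge node requires the redundancy
\begin{equation}\label{eq:r0}
r_0=(s_e+1)(s_w+1),
\end{equation}
and they gave a two-layer code that attains it. Gholami et al.\ \cite{gholami} later extended this code to trade computation for communication.

Both codes rely on decoding at the edge. An edge node receives its workers' messages separately, observes which are missing, and combines the rest with coefficients chosen for that pattern. Tang et al.\ attribute their gain to this step. With $m$ workers per edge node, their benchmark without it has redundancy $s_em+(n-s_e)s_w+1$ and allows no pre-aggregation \cite[Cor.~1]{tang}.

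However, some of the most efficient aggregators cannot take this step. A base station that computes over the air \cite{nazer} observes only a superposition of the transmitted signals. An aggregating switch \cite{sapio} keeps only a running sum. We therefore ask how much of the result of \cite{tang} survives when an edge node can only add. There are two difficulties.
\begin{itemize}
\item First, a message that has entered a sum cannot be removed or reweighted. Fractional repetition \cite{tandon} gives one remedy: sum each of $s_w+1$ replicas of the data separately, so that one sum is complete. This multiplies the traffic by $s_w+1$.
\item Second, cut-set bounds do not distinguish an adder from a decoder. At redundancy $r_0$ they show only that an edge node must send one vector. A stronger bound must also allow for the loss at one edge node being repaired by another.
\end{itemize}

We resolve both difficulties for linear codes over the reals with $s_w\ge1$. All lower bounds below assume that $m$ is sufficiently large, and Theorem~\ref{thm:lb} gives an explicit threshold. The contributions are as follows.
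\begin{itemize}
\item We prove a trade-off between computation and communication for sum-only edge nodes. It holds for every data placement and block length (Theorem~\ref{thm:lb}).
\item We construct codes from layers of syndromes (Theorem~\ref{thm:ub}). They match the entire trade-off within a factor $1+1/(s_w+1)$ in computation and $4/3$ in communication (Theorem~\ref{thm:all}).
\item At redundancy $r_0$, we show that the optimal message length is within $1/4$ of $1+\log_2(s_w+1)$ vectors, with equality when $s_w+1$ is a power of two (Theorem~\ref{thm:c}). Codes that combine whole gradients need $s_w+1$ vectors (Corollary~\ref{cor:scalar}).
\item With one vector per edge node, as in \cite{tang}, we show that giving up decoding costs as much computation as $\log_2\eta+O(1)$ further edge stragglers. Here $\eta=\min\{s_e,s_w\}+1$ and $n\ge s_e+2+\log_2\eta$ (Theorem~\ref{thm:r}).
\end{itemize}

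\textbf{Roadmap}. Section~\ref{sec:model} gives the model and the lower bound, and Section~\ref{sec:code} gives the construction. Section~\ref{sec:opt} optimizes its parameters, and Section~\ref{sec:num} evaluates the bounds. Section~\ref{sec:rel} discusses earlier work, and Section~\ref{sec:con} concludes. Three lemmas are proved in the appendices.

\section{System Model and Computational Trade-off}\label{sec:model}
This section defines additive codes and proves a lower bound for them.

\textbf{Notation}. We write $[x]=\{1,\dots,x\}$ and abbreviate $s_w$ to $s$. The rank of a linear map \emph{modulo} a subspace $V$ is the rank of its composition with the quotient map by $V$.

\subsection{System Model}
The master is connected to edge nodes $E_1,\dots,E_n$, and $E_i$ serves workers $W_{(i,1)},\dots,W_{(i,m)}$. The data consist of $K$ sub-datasets with arbitrary partial gradients $g_1,\dots,g_K\in\mathbb R^d$. The master wants $g=\sum_kg_k$. The designer chooses the block length $d$, and longer gradients are processed block by block.

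Each worker stores at most $D$ sub-datasets. The workers that store a sub-dataset are its \emph{holders}. In an \emph{additive code}, worker $W_{(i,j)}$ sends
\begin{equation}
x_{ij}=\sum_{k=1}^K M_{ij,k}\,g_k\in\mathbb R^A,
\end{equation}
where the fixed matrix $M_{ij,k}$ is zero unless the worker holds sub-dataset $k$. If $\mathcal F_i\subseteq[m]$ is the set of workers that respond to $E_i$, then $E_i$ forwards
\begin{equation}
z_i=\sum_{j\in\mathcal F_i}x_{ij}.
\end{equation}
The model also covers an edge node that applies a fixed linear map to each message before adding, since that map can be moved to the worker.

Let $0\le s_e<n$ and $1\le s_w<m$. The code \emph{tolerates} $(s_e,s_w)$ if $g$ is a function of $(z_i)_{i\in\mathcal F}$ whenever $|\mathcal F|=n-s_e$ and every $|\mathcal F_i|=m-s_w$. This function may depend on $\mathcal F$ and the $\mathcal F_i$. We do not count the $m$-bit header that tells the master $\mathcal F_i$. Our construction also handles fewer stragglers.

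The \emph{redundancy} and the \emph{communication load} of a code are
\begin{equation}
r=\frac{nmD}{K},\qquad c=\frac Ad.
\end{equation}
With decoding at the edge, \cite{tang} attains $(r,c)=(r_0,1)$.

For fixed $n,s_e,s_w$, we call $(r,c)$ \emph{achievable} if, for infinitely many $m$, some additive code tolerates $(s_e,s_w)$ with redundancy at most $r$ and communication load at most $c$. The parameters $K$ and $d$ may vary with $m$.

\subsection{Computational Trade-off}
For integers $0\le s<b$, define $\lambda(b,0)=1$ and, for $s\ge1$,
\begin{equation}\label{eq:lam}
\lambda(b,s)=1+\frac{\lambda(b,s-t)}{q},\quad b=qs+t,\ \ 1\le t\le s,
\end{equation}
where $q$ and $t$ are integers. The step $s\mapsto s-t$ is the one that generates the Engel expansion of $s/b$. Appendix~\ref{app:lam} proves the following estimates.

\begin{lemma}\label{lem:lam}
Let $y=b/(b-s)$. Then $\lambda(b,s)\ge\frac34+\log_2y$. If $y$ is a power of two, then $\lambda(b,s)=1+\log_2y$.
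\end{lemma}

The trade-off says that, for some sub-dataset, an edge node with $b$ holders is worth only $c/\lambda(b,s)$ vectors. A cut-set bound would credit it with $c$.

\begin{theorem}\label{thm:lb}
Let $r\ge1$, $\rho=\lfloor r\rfloor$, $c>0$, $0<\varepsilon<1$, and
\begin{equation}\label{eq:m}
m\ge\frac{(\rho+1)^3}{\rho+1-r}\Big(3s\rho+\frac{c+1}{\varepsilon}+1\Big).
\end{equation}
Suppose that an additive code with redundancy at most $r$ and communication load at most $c$ tolerates $(s_e,s_w)$. Then there are integers $a$ and $b_1\ge\dots\ge b_a>s$, with $s_e<a\le n$, such that
\begin{equation}\label{eq:lb}
\sum_{i=1}^ab_i\le r,\qquad
\sum_{i=s_e+1}^a\frac{c}{\lambda(b_i,s)}\ge1-\varepsilon.
\end{equation}
\end{theorem}

The proof uses stragglers in two ways. A missing holder of a sub-dataset reduces the information delivered about it. A missing holder of another sub-dataset leaves an error in the sum, which masks part of that information. The next lemma, proved in Appendix~\ref{app:rank}, divides the $s$ stragglers of one edge node between these two uses.

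\begin{lemma}\label{lem:rank}
Let $0\le s<b$, let $\mathcal V$ be a vector space of dimension $A$, and let $\mathcal P$ be a finite set. For each $p\in\mathcal P$, let $M_{p,1},\dots,M_{p,b}\colon X_p\to\mathcal V$ be linear maps, and write $M_{p,T}=\sum_{j\in T}M_{p,j}$. There is a set $\mathcal Q\subseteq\mathcal P$ with $|\mathcal Q|\le2s$ and the following property.

For every $k\in\mathcal P\setminus\mathcal Q$ there are sets $T_p\subseteq[b]$, $p\in\mathcal Q\cup\{k\}$, of total size at most $s$, such that $M_{k,[b]\setminus T_k}$ has rank at most $A/\lambda(b,s)$ modulo $\sum_{p\in\mathcal Q}\im M_{p,T_p}$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
We find a sub-dataset whose numbers of holders satisfy (\ref{eq:lb}).

\emph{Step 1: Sub-datasets with disjoint holders.} On average a sub-dataset has at most $r$ holders. Hence at least $K(\rho+1-r)/(\rho+1)$ sub-datasets have at most $\rho$ holders, and each has at least one. Select from these greedily, each time discarding the at most $\rho D$ sub-datasets that share a holder with the selected one. Since $D\le rK/(nm)$, this gives a family $\mathcal P$ with pairwise disjoint sets of holders and
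\begin{equation}\label{eq:P}
|\mathcal P|\ge\frac{(\rho+1-r)nm}{(\rho+1)\rho r}\ge n\Big(3s\rho+\frac{c+1}{\varepsilon}+1\Big).
\end{equation}

Designate $s$ workers of each edge node as \emph{spare}. Remove from $\mathcal P$ the at most $ns$ members that spare workers hold, and set $g_k=0$ for all $k\notin\mathcal P$. Spare workers now send zero. They can therefore pad any smaller set of other stragglers to size $s$ without changing $z_i$.

\emph{Step 2: Cancelling complete contributions.} For $k\in\mathcal P$, define
\begin{equation}
\Phi_kx=\Big(\sum_jM_{1j,k}x,\ \dots,\ \sum_jM_{nj,k}x,\ x\Big).
\end{equation}
This is the contribution of $g_k=x$ to $(z_1,\dots,z_n,g)\in\mathbb R^{nA+d}$ when no holder straggles.

Start with $\mathcal R=\emptyset$ and let $U=\sum_{k\in\mathcal R}\im\Phi_k$. While some member of $\mathcal P$ would increase $\dim U$ by more than $\varepsilon d$, add it to $\mathcal R$. At the end,
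\[
|\mathcal R|\le\frac{nA+d}{\varepsilon d}\le\frac{n(c+1)}{\varepsilon}.
\]
For every $k\in\mathcal P\setminus\mathcal R$, the subspace $X_k=\Phi_k^{-1}(U)$ has dimension at least $(1-\varepsilon)d$.

\emph{Step 3: Choosing the sub-dataset.} Start with the pool $\mathcal P\setminus\mathcal R$, and go through the pairs $(i,b)$ with $i\in[n]$ and $s<b\le\rho$. For each pair, apply Lemma~\ref{lem:rank} to the members of the current pool with exactly $b$ holders under $E_i$. The maps are those holders' matrices $M_{ij,k}$, restricted to $X_k$. Remove the resulting set $\mathcal Q_{i,b}$ from the pool.

The sets $\mathcal Q_{i,b}$ are disjoint and have at most $2s\rho n$ members in total. By (\ref{eq:P}), some $k^*$ remains in the pool. Let $b_i$ be its number of holders under $E_i$. Renumber the edge nodes so that $b_1\ge\dots\ge b_n$, and let $a$ be the number of indices with $b_i>s$. The first inequality of (\ref{eq:lb}) holds by Step 1.

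\emph{Step 4: The straggler pattern.} Let $E_1,\dots,E_{s_e}$ straggle. For each $i>s_e$, choose the worker stragglers as follows, and pad them with spare workers.
\begin{itemize}
\item If $b_i\le s$, all holders of $k^*$ under $E_i$ straggle. Put $\mathcal Q_i=\emptyset$.
\item If $b_i>s$, put $\mathcal Q_i=\mathcal Q_{i,b_i}$ and take the sets $T_p$ that Lemma~\ref{lem:rank} gives for $k^*$. For each $p\in\mathcal Q_i\cup\{k^*\}$, the holders of $p$ under $E_i$ indexed by $T_p$ straggle.
\end{itemize}
Let $\Psi_i\colon X_{k^*}\to\mathbb R^A$ be the sum of the maps of the responding holders of $k^*$ under $E_i$. Let $V_i=\sum_{p\in\mathcal Q_i}\im M_{p,T_p}$. If $b_i\le s$, then $\Psi_i=0$. Otherwise $\Psi_i$ has rank at most $cd/\lambda(b_i,s)$ modulo $V_i$.

Suppose that the second inequality of (\ref{eq:lb}) fails. Then these ranks add up to less than $\dim X_{k^*}$. So some nonzero $x\in X_{k^*}$ satisfies $\Psi_ix\in V_i$ for all $i>s_e$. Write
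\begin{equation}\label{eq:mask}
\Psi_ix=\sum_{p\in\mathcal Q_i}M_{p,T_p}\,g_p,\qquad g_p\in X_p.
\end{equation}
Because the $\mathcal Q_i$ are disjoint, this assigns one vector $g_p$ to each $p\in\mathcal Q=\bigcup_{i>s_e}\mathcal Q_i$. Each $\Phi_pg_p$ lies in $U$, so we can choose the gradients indexed by $\mathcal R$ to satisfy
\begin{equation}\label{eq:cancel}
\sum_{k\in\mathcal Q\cup\mathcal R}\Phi_kg_k=0.
\end{equation}
Set $g_{k^*}=x$, and set all remaining gradients to zero.

Fix $i>s_e$. The sets of holders are disjoint, so the only members of $\mathcal P$ that can lose a holder under $E_i$ are $k^*$ and those in $\mathcal Q_i$. By (\ref{eq:cancel}), the complete contributions of $\mathcal Q\cup\mathcal R$ to $z_i$ cancel. Subtracting the missing terms and using (\ref{eq:mask}) gives
\[
z_i=\Psi_ix-\sum_{p\in\mathcal Q_i}M_{p,T_p}\,g_p=0.
\]
The last block of (\ref{eq:cancel}) gives $g=x\ne0$. The master cannot distinguish this input from the zero input, which is a contradiction. Thus the second inequality holds. In particular its sum is nonempty, so $a>s_e$.
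\end{proof}

\begin{corollary}\label{cor:limit}
If $(r,c)$ is achievable, then the conclusion of Theorem~\ref{thm:lb} holds with $\varepsilon=0$.
\end{corollary}
\begin{proof}
It holds for every $\varepsilon\in(0,1)$, and only finitely many tuples $(b_1,\dots,b_a)$ have sum at most $r$.
\end{proof}

In \cite{tandon,tang}, each message is a linear combination of whole partial gradients. This is the case $d=1$.

\begin{corollary}\label{cor:scalar}
Under the hypotheses of Theorem~\ref{thm:lb}, $A\ge s_w+1$. In particular, a code with $d=1$ has $c\ge s_w+1$.
\end{corollary}
\begin{proof}
If $A\le s$, then Lemma~\ref{lem:rank} holds with rank zero. To see this, repeatedly choose one map $M_{p,j}$, from an unused $p$, whose image is not contained in the sum of the images already chosen. This stops after at most $A$ steps. Let $\mathcal Q$ consist of the chosen $p$, with $T_p=\{j\}$ and $T_k=\emptyset$. All ranks in Step 4 are then zero, which gives the same contradiction.
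\end{proof}

\section{Additive Gradient Coding Scheme Design}\label{sec:code}
This section constructs codes that nearly meet Theorem~\ref{thm:lb}. For $y>1$, let $h=\lceil\log_2y\rceil$ and
\begin{equation}
\Lambda(y)=\begin{cases}y,&y\le2,\\ h+2-2^h/y,&y>2.\end{cases}
\end{equation}
We will use the bounds
\begin{equation}\label{eq:Lam}
\Lambda(y)\le1+\lceil\log_2y\rceil,\qquad\Lambda(y)\le1.09+\log_2y.
\end{equation}
For $y\le2$, both follow from $y\le1+\log_2y$. For $y>2$, put $\xi=2^h/y$. The first bound follows from $\xi\ge1$, and the second from
\begin{equation}\label{eq:xi}
\xi-\log_2\xi\ge0.91\qquad(\xi>0),
\end{equation}
whose left side is smallest at $\xi=1/\ln2$.

\begin{theorem}\label{thm:ub}
Let $a,b$ be integers with $s_e<a\le n$ and $s<b\le m$, and let $K$ be a multiple of $n\lfloor m/b\rfloor$. There is an additive code that tolerates $(s_e,s_w)$, has block length $d\le b(a-s_e)$, and satisfies
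\begin{equation}\label{eq:ub}
\frac DK=\frac{a}{n\lfloor m/b\rfloor},\qquad
c=\frac{\Lambda\big(b/(b-s)\big)}{a-s_e}.
\end{equation}
When $b$ divides $m$, its redundancy is $ab$.
\end{theorem}

The rest of this section proves the theorem. Put $G=\lfloor m/b\rfloor$, $w=b-s$ and $y=b/w$. Let $\ell=w$ if $y\le2$ and $\ell=b$ otherwise, and take $d=\ell(a-s_e)$.

\subsection{Encoding Phase}
\emph{Across edge nodes.} Here we use a polynomial code of the kind in \cite{ye,jahani,gholami}. Divide the sub-datasets into $n$ equal bundles. Give bundle $i$ to $E_i,\dots,E_{i+a-1}$, with indices modulo $n$.

Fix distinct reals $\alpha_1,\dots,\alpha_n,\beta_1,\dots,\beta_{a-s_e}$, and cut $g_k$ into $a-s_e$ blocks of length $\ell$. Let $P_k$ be the $\mathbb R^\ell$-valued polynomial of degree less than $n-s_e$ that takes these blocks as its values at the $\beta_j$, and that vanishes at $\alpha_i$ for the $n-a$ edge nodes not given sub-dataset $k$.

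Edge node $E_i$ forms $G$ groups of $b$ workers, and any remaining workers are idle. It divides its sub-datasets equally among the groups, and each worker stores the whole share of its group. This gives the value of $D/K$ in (\ref{eq:ub}).

Every worker of group $p$ computes $u_p\in\mathbb R^\ell$, the sum of $P_k(\alpha_i)$ over that share. It remains to convey
\begin{equation}\label{eq:goal}
\sum_{p=1}^Gu_p=\sum_{k=1}^KP_k(\alpha_i)
\end{equation}
through an adder, using $A=\Lambda(y)\ell$ symbols. We describe this for one edge node.

\emph{Within an edge node.} Messages consist of several blocks, all formed in the same way. A group computes a vector $v$ from $u_p$ and divides its entries equally among its $b$ workers. We say that the group \emph{sends $Mv$} if each worker multiplies its own entries by the corresponding columns of $M$ and transmits the sum.

If $J$ is the set of entries owned by responding workers, the group contributes $M[J]v[J]$ to that block. Here $M[J]$ keeps the columns in $J$ and $v[J]$ keeps the entries in $J$. When $Mv=0$, this contribution has two descriptions:
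\begin{equation}\label{eq:two}
M[J]v[J]=-M[J^c]v[J^c].
\end{equation}
The decoder will use the shorter one.

\emph{The case $y\le2$.} Take an $s\times bG$ Vandermonde matrix with distinct nodes, and split it into $s\times b$ matrices $H_1,\dots,H_G$. Let the columns of $Y_p\in\mathbb R^{b\times w}$ be a basis of $\ker H_p$, and choose $L_p$ with $L_pY_p=I$. Group $p$ computes $v_p=Y_pu_p$ and sends $L_pv_p$ and $H_pv_p$. The message length is $w+s=y\ell$.

\emph{The case $y>2$: base layer.} Let $H$ be a $b\times2b$ Vandermonde matrix with distinct nodes. Let the columns of $Y\in\mathbb R^{2b\times b}$ be a basis of $\ker H$, and choose $L$ with $LY=I$. Any $b$ columns of $H$ are independent, so a nonzero vector of $\ker H$ has fewer than $b$ zeros. Hence any $b$ rows of $Y$ are independent.

Group $p$ computes $v_p^0=Yu_p$, which has two entries per worker. It sends $Lv_p^0$ in the \emph{data block} and $B_pHv_p^0$ in the \emph{base block}. The matrices $B_p\in\mathbb R^{2s\times b}$ satisfy the following condition.

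\begin{condition}\label{con:B}
Whenever $J_1,\dots,J_G\subseteq[2b]$ satisfy $|J_p|\le b$ and $\sum_p|J_p|\le2s$, the columns of all the matrices $B_pH[J_p]$ are jointly linearly independent.
\end{condition}

\emph{The case $y>2$: further layers.} Let $h=\lceil\log_2y\rceil$. For $l=1,\dots,h-1$, put
\begin{equation}
A_l=b-2^lw>0.
\end{equation}
Take an $A_l\times2^lbG$ Vandermonde matrix with distinct nodes, and split it into $A_l\times2^lb$ matrices $H_1^l,\dots,H_G^l$. Choose $Y_p^l\in\mathbb R^{2^lb\times b}$ with
\begin{equation}\label{eq:ker}
H_p^lY_p^l=0.
\end{equation}
Group $p$ computes $v_p^l=Y_p^lu_p$, which has $2^l$ entries per worker, and sends $H_p^lv_p^l$ in \emph{block $l$}. The total message length is
\[
b+2s+\sum_{l=1}^{h-1}(b-2^lw)=(h+2)b-2^hw=\Lambda(y)\ell.
\]

These layers serve a group in which fewer than $b/2$ workers respond. We call such a group \emph{depleted}. Since $s<b$, at most one group is depleted.

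Given a straggler pattern with a depleted group $p$, let $J^l$ be the set of entries of $v_p^l$ owned by its responding workers. For $l\ge1$, let $\Pi^l$ be the quotient map of $\mathbb R^{A_l}$ by the span of the Vandermonde columns owned by stragglers in the other groups.

\begin{condition}\label{con:Y}
For every pattern of at most $s$ stragglers with a depleted group $p$, the linear map
\begin{equation}\label{eq:obs}
u_p\longmapsto\Big(v_p^0[J^0],\ \big(\Pi^lH_p^l[J^l]v_p^l[J^l]\big)_{l=1}^{h-1}\Big)
\end{equation}
is injective.
\end{condition}

\begin{lemma}\label{lem:gen}
Almost every choice of the $B_p$ satisfies Condition~\ref{con:B}. Almost every solution $(Y_p^l)$ of (\ref{eq:ker}) satisfies Condition~\ref{con:Y}.
\end{lemma}

The proof is in Appendix~\ref{app:gen}.

\subsection{Decoding Phase}
All decoding takes place at the master. It first recovers (\ref{eq:goal}) from each $z_i$ that it receives.

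Suppose $y\le2$. By (\ref{eq:two}), the second block is a combination of at most $s$ Vandermonde columns, whose coefficients are the negatives of the missing entries. The master solves for these entries. It adds their contributions to the first block and obtains $\sum_pL_pY_pu_p=\sum_pu_p$.

Suppose $y>2$. The master takes three steps.
\begin{enumerate}
\item If group $p$ is not depleted, let $J_p$ index the missing entries of $v_p^0$. If it is depleted, let $J_p$ index the entries of its responding workers. In both cases $|J_p|$ is at most $b$ and at most twice the number of stragglers in the group. By (\ref{eq:two}), the base block is $\sum_p\pm B_pH[J_p]v_p^0[J_p]$, with known signs. By Condition~\ref{con:B}, it determines every $v_p^0[J_p]$.
\item If some group $p$ is depleted, apply $\Pi^l$ to block $l$ for each $l\ge1$. By (\ref{eq:two}), this removes the contributions of all other groups. The master now knows the right side of (\ref{eq:obs}). By Condition~\ref{con:Y}, it recovers $u_p$ and hence all of $v_p^0$.
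\item Every missing entry of every $v_p^0$ is now known. Adding their contributions to the data block gives $\sum_pLYu_p=\sum_pu_p$.
\end{enumerate}

In either case, the master obtains $n-s_e$ values of the polynomial $\sum_kP_k$, whose degree is less than $n-s_e$. It interpolates, and the values at the $\beta_j$ are the blocks of $g$. Since $c=A/d=\Lambda(y)/(a-s_e)$, this proves Theorem~\ref{thm:ub}.\hfill$\square$

\textbf{Example 1}: Let $s_w=7$, $b=8$ and $a=s_e+1$, so that $d=8$. The four blocks have lengths $8$, $14$, $6$ and $4$. Hence $c=4$, while separate replicas need $c=8$. A depleted group has three, two or one responding workers. The master then obtains $6+2$, $4+4$ or $2+2+4$ independent equations for its eight unknowns, respectively, from the base block and the blocks after it.

\section{Performance Analysis and Design Optimization}\label{sec:opt}
We now choose $a$ and $b$ and compare the result with the lower bound. Fix $n>s_e\ge0$ and $s_w\ge1$. Let $c^*(r)$ be the infimum of the $c$ for which $(r,c)$ is achievable, and define $r^*(c)$ in the same way. Both quantities refer to linear codes with $m$ arbitrarily large.

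\subsection{Analysis of Two Operating Points}
\textbf{Case 1 (Minimum computation)}: We first keep the redundancy $r_0$ of \cite{tang} and minimize the communication load.

\begin{theorem}\label{thm:c}
We have $\lambda(s_w+1,s_w)\le c^*(r_0)\le\Lambda(s_w+1)$. Consequently,
\begin{equation}
0.75\le c^*(r_0)-\log_2(s_w+1)\le1.09.
\end{equation}
If $s_w+1$ is a power of two, then $c^*(r_0)=1+\log_2(s_w+1)$.
\end{theorem}
\begin{proof}
In Corollary~\ref{cor:limit}, $a\ge s_e+1$ and every $b_i\ge s+1$. For $r=r_0$, all these inequalities must be equalities, so $c\ge\lambda(s+1,s)$. The upper bound is Theorem~\ref{thm:ub} with $a=s_e+1$ and $b=s+1$. The remaining claims follow from Lemma~\ref{lem:lam} and (\ref{eq:Lam}).
\end{proof}

\textbf{Case 2 (One vector per edge node)}: We next keep the communication load $c=1$ of \cite{tang} and minimize the redundancy.

\begin{theorem}\label{thm:r}
Let $\eta=\min\{s_e,s_w\}+1$. If $n\ge s_e+2+\log_2\eta$, then
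\begin{equation}\label{eq:r1}
0.66\le\frac{r^*(1)}{s_w+1}-s_e-\log_2\eta\le4.
\end{equation}
If $s_w+1=2^h$ for an integer $h$, $s_e+1\ge h(s_w+1)$ and $n\ge s_e+1+h$, then
\begin{equation}\label{eq:r2}
r^*(1)=(s_e+1+h)(s_w+1).
\end{equation}
\end{theorem}
\begin{proof}
Let $(r,1)$ be achievable. Take the tuple given by Corollary~\ref{cor:limit}, and put $w=b_{s_e+1}-s\ge1$. Since the $b_i$ are nonincreasing,
\begin{equation}\label{eq:rw}
r\ge a(s+1)+(s_e+1)(w-1).
\end{equation}
For $s_e<i\le a$, Lemma~\ref{lem:lam} gives $\lambda(b_i,s)\ge\frac34+\log_2(1+s/w)$. The second inequality of (\ref{eq:lb}) then implies
\[
a-s_e\ge\tfrac34+\log_2\Big(1+\frac sw\Big)\ge\tfrac34+\log_2\frac{s+1}{w}.
\]
Put $\xi=\eta w/(s+1)$. Using (\ref{eq:rw}) and $s_e+1\ge\eta$, we obtain
\[
\frac r{s+1}\ge s_e+\tfrac34+\log_2\eta+(\xi-\log_2\xi)-\frac{\eta}{s+1}.
\]
The lower bound in (\ref{eq:r1}) follows from (\ref{eq:xi}) and $\eta\le s+1$.

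For the upper bound, let $j=\lfloor\log_2\eta\rfloor+1$, and choose
\[
a=s_e+1+j,\qquad w=\lceil s/\eta\rceil,\qquad b=s+w.
\]
Then $a\le n$ and $b/w\le\eta+1\le2^j$. By (\ref{eq:Lam}), Theorem~\ref{thm:ub} gives $c\le1$. If $\eta=s+1$, then $w=1$. Otherwise $\eta=s_e+1$, so $a=\eta+j\le2\eta$ and $a(w-1)\le2s$. In both cases
\[
ab=a(s+1)+a(w-1)\le(s+1)(a+2),
\]
and $a+2\le s_e+\log_2\eta+4$.

For (\ref{eq:r2}), the upper bound is Theorem~\ref{thm:ub} with $a=s_e+1+h$ and $b=s+1$. For the lower bound, return to the tuple in (\ref{eq:rw}). If $w=1$, then $\lambda(b_i,s)=h+1$ for $s_e<i\le a$, which forces $a\ge s_e+1+h$. If $w\ge2$, then $r\ge r_0+s_e+1$. In both cases $r\ge r_0+h(s+1)$.
\end{proof}

\subsection{The Entire Trade-off}
Theorem~\ref{thm:lb} allows a sub-dataset to have different numbers of holders under different edge nodes. The next result shows that this freedom gains little.

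\begin{theorem}\label{thm:all}
If $(r,c)$ is achievable, then there are integers $s_e<a\le n$ and $b>s$ such that, whenever $b$ divides $m$, the code of Theorem~\ref{thm:ub} has redundancy at most $\big(1+\frac1{s+1}\big)r$ and communication load at most $\frac43c$.
\end{theorem}
\begin{proof}
Take the tuple given by Corollary~\ref{cor:limit}. Let $\bar b$ be the mean of $b_{s_e+1},\dots,b_a$, and put $b=\lceil\bar b\rceil$. We have $a\bar b\le r$ and $a\le r/(s+1)$, which gives the bound on $ab$.

For real $x>s$, put $y=x/(x-s)$ and $\varphi(x)=\frac34+\log_2y$. The function $1/\varphi$ is increasing. It is also concave, because $\varphi\varphi''\ge2(\varphi')^2$ reduces to $\varphi\ln2\ge2(y-1)/(y+1)$, and the right side is at most $\ln y$. Lemma~\ref{lem:lam} and Jensen's inequality give
\[
1\le\sum_{i=s_e+1}^a\frac c{\varphi(b_i)}\le\frac{c(a-s_e)}{\varphi(b)}.
\]
Finally, $\Lambda(y)\le1+\frac43\log_2y=\frac43\varphi(x)$. This follows from $y\le1+\log_2y$ when $y\le2$, and from (\ref{eq:Lam}) otherwise. Taking $x=b$ in (\ref{eq:ub}) completes the proof.
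\end{proof}

\section{Numerical Results}\label{sec:num}
The values in this section are computed from the formulas above. Table~\ref{tab:num} compares the bounds of Theorem~\ref{thm:c} with the load $s_w+1$ of separate replicas, which is optimal for $d=1$ and large $m$ by Corollary~\ref{cor:scalar}.

\begin{table}[t]
\caption{Communication load at redundancy $r_0$ for large $m$, rounded to two decimals.}\label{tab:num}
\centering
\begin{tabular}{c|ccc}
\hline
$s_w$&Lower bound&Theorem~\ref{thm:ub}&Separate replicas\\
\hline
1&2&2&2\\
2&2.50&2.67&3\\
3&3&3&4\\
4&3.25&3.40&5\\
5&3.50&3.67&6\\
6&3.69&3.86&7\\
7&4&4&8\\
15&5&5&16\\
\hline
\end{tabular}
\end{table}

The construction does not need large $m$. Consider the topology simulated in \cite{tang}, with $n=4$, $m=10$ and $K=40$, and take $s_e=s_w=1$. The code of \cite{tang} has $D=4$, and each edge node decodes from nine separate vectors. Its single-layer benchmark has $D=14$. With $b=2$, Theorem~\ref{thm:ub} gives $D=4$ with two summed vectors per edge node ($a=2$), or $D=6$ with one ($a=3$).

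\section{Related Works}\label{sec:rel}
Tandon et al.\ \cite{tandon} introduced gradient coding and fractional repetition. Ye and Abbe \cite{ye} reduced communication by splitting gradients into blocks, and Jahani-Nezhad and Maddah-Ali \cite{jahani} extended this to arbitrary placements. Kadhe et al.\ \cite{kadhe} combined repetition groups with an erasure code inside each group, as our base layer does. In these works the receiver sees each message separately.

The closest work is that of Tang et al.\ \cite{tang}, whose straggler model we use. Gholami et al.\ \cite{gholami} attain $c=1/(a-s_e)$ when each sub-dataset is held under $a$ edge nodes, and Zhang et al.\ \cite{zhang} study secure hierarchical computation. Reisizadeh et al.\ \cite{reisizadeh} treat trees whose internal nodes also compute. In these straggler-tolerant schemes, an intermediate node adapts its coefficients to its stragglers. The factor $\Lambda$ in (\ref{eq:ub}) is what our code pays to remove this ability, and Theorem~\ref{thm:lb} shows that, for linear codes and large $m$, nearly all of it is necessary. We know of no earlier bound that separates the two kinds of edge node. Coded gradient aggregation \cite{prakash,krishnan} also combines messages at helpers, but its clients have private data and connect to every helper, and aggregation depends on the erasure pattern.

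Several of our tools have precedents. Adding syndromes to compute a sum goes back to K\"orner and Marton \cite{korner}. Condition~\ref{con:B} is a genericity requirement of the kind used for maximally recoverable codes \cite{gopalan}. Staircase codes \cite{bitar} use layers to serve different numbers of responding nodes. Passing to sub-datasets with disjoint holders, as in Step 1 of Theorem~\ref{thm:lb}, appears in Wang et al.\ \cite{wang}.

\section{Conclusion}\label{sec:con}
The minimum computational load of hierarchical gradient coding can be attained with edge nodes that only add. For linear codes and sufficiently many workers per edge node, the optimal message length is then within $1/4$ of $1+\log_2(s_w+1)$ vectors, and it equals this value when $s_w+1$ is a power of two. The exact value for other $s_w$ remains open, as do lower bounds for nonlinear codes and for small $m$. We have also assumed exact arithmetic. Using the construction on a noisy channel would require bounds on the conditioning of its decoder.

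\appendices
\section{Proof of Lemma~\ref{lem:lam}}\label{app:lam}
Put $x=s/b$. We first show by induction on $s$ that
\begin{equation}\label{eq:quad}
\lambda(b,s)\ge1+x+x^2.
\end{equation}
This is clear for $s=0$. For $s\ge1$, the induction hypothesis gives $\lambda(b,s-t)\ge1+(s-t)/b=(q+1)x$. Hence $\lambda(b,s)\ge1+x+x/q$, and (\ref{eq:quad}) follows from $q<1/x$.

If $y<2$, then $x<1/2$, and convexity gives
\[
\log_2y=-\log_2(1-x)\le2x\le x+x^2+\tfrac14.
\]
Together with (\ref{eq:quad}), this proves the lower bound for $y<2$.

If $y\ge2$, then $q=1$ and $t=b-s$, so $\lambda(b,s)=1+\lambda(b,2s-b)$. Replacing $s$ by $2s-b$ halves $y$. Repeating this step proves the lower bound for all $y$. If $y=2^h$, then $h$ steps lead to $s=0$, and so $\lambda(b,s)=h+1$.

\section{Proof of Lemma~\ref{lem:rank}}\label{app:rank}
We use induction on $s$. If $s=0$ or $\mathcal P$ is empty, take $\mathcal Q=\emptyset$ and all sets $T_p$ empty. Otherwise write $b=qs+t$ with $1\le t\le s$. Since $b>s$, we have $q\ge1$. Put $\lambda'=\lambda(b,s-t)$.

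Let $\nu$ be the largest rank of $M_{p,S}$ over $p\in\mathcal P$ and $|S|=s$, attained at $(p_1,S_1)$. Let $\mu$ be the largest rank over $p\in\mathcal P$ and $|S|=t$, attained at $(p_2,S_2)$. We allow $p_1=p_2$.

Apply the induction hypothesis, with $s-t$ in place of $s$, to $\mathcal P\setminus\{p_1,p_2\}$ and the induced maps into $\mathcal V/\im M_{p_2,S_2}$. This space has dimension $A-\mu$. Let $\mathcal Q'$ be the resulting set, and put $\mathcal Q=\mathcal Q'\cup\{p_1,p_2\}$. Then $|\mathcal Q|\le2(s-t)+2\le2s$.

Fix $k\in\mathcal P\setminus\mathcal Q$. Let $R$ be the smallest value of the rank in the lemma over all choices of the $T_p$ with total size at most $s$. We consider three choices, in which every set not mentioned is empty.
\begin{enumerate}
\item Let $T_k$ be any set of size $s$. Its complement splits into $q-1$ sets of size $s$ and one of size $t$. Rank is subadditive, so
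\begin{equation}\label{eq:a1}
R\le(q-1)\nu+\mu.
\end{equation}
\item Let $T_{p_1}=S_1$. The quotient has dimension $A-\nu$, so
\begin{equation}\label{eq:a2}
R\le A-\nu.
\end{equation}
\item Let $T_{p_2}=S_2$, and take the sets for $\mathcal Q'\cup\{k\}$ from the induction hypothesis. The total size is at most $t+(s-t)$, so
\begin{equation}\label{eq:a3}
\lambda'R\le A-\mu.
\end{equation}
\end{enumerate}
Adding (\ref{eq:a1}), (\ref{eq:a3}) and $q-1$ times (\ref{eq:a2}) gives $(q+\lambda')R\le qA$. By (\ref{eq:lam}), this is $R\le A/\lambda(b,s)$.

\section{Proof of Lemma~\ref{lem:gen}}\label{app:gen}
Each condition requires finitely many matrices to have full column rank. Their entries are polynomials in parameters that range over a real vector space. A nonzero polynomial vanishes only on a set of measure zero. It is therefore enough to satisfy each requirement separately, by some choice of the parameters.

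For Condition~\ref{con:B}, fix $J_1,\dots,J_G$. Each $H[J_p]$ has independent columns because $|J_p|\le b$. Since $\sum_p|J_p|\le2s$, we can choose the $B_p$ to send all these columns to distinct standard basis vectors of $\mathbb R^{2s}$.

For Condition~\ref{con:Y}, fix a pattern in which group $p$ has $f$ responding workers, where $w\le f<b/2$. The other groups contain at most $s-(b-f)=f-w$ stragglers. Let $l^*$ be the integer with
\[
2^{l^*}f<b\le2^{l^*+1}f.
\]
We have $l^*\ge1$ because $2f<b$, and $l^*\le h-1$ because $b\le2^hw\le2^hf$.

Let $1\le l\le l^*$. In block $l$, the stragglers outside group $p$ own at most $2^l(f-w)$ columns, while $|J^l|=2^lf$. Any $A_l$ columns of the Vandermonde matrix are independent, and $A_l-2^l(f-w)=b-2^lf>0$. Hence
\[
R_l:=\rank\big(\Pi^lH_p^l[J^l]\big)\ge\min\{2^lf,\ b-2^lf\}.
\]
The minimum is $2^lf$ for $l<l^*$ and $b-2^{l^*}f$ for $l=l^*$. Therefore
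\begin{equation}\label{eq:tel}
\sum_{l=1}^{l^*}R_l\ge(2^{l^*}-2)f+b-2^{l^*}f=b-2f.
\end{equation}

The matrix $H_p^l$ has $2^l(b-f)>A_l$ columns outside $J^l$, and they span $\mathbb R^{A_l}$. So the rows of $Y_p^l$ indexed by $J^l$ can be prescribed arbitrarily, and the other rows can then be chosen to satisfy (\ref{eq:ker}). Thus component $l$ of (\ref{eq:obs}) can be made to reveal any chosen $R_l$ linear forms in $u_p$, independently for each $l$.

The first component of (\ref{eq:obs}) reveals $2f$ independent forms, since $2f<b$ and any $b$ rows of $Y$ are independent. By (\ref{eq:tel}), the other components can complete these to $b$ independent forms. The map (\ref{eq:obs}) is then injective.

\end{document}
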